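# An exact normal term in the accuracy of the maximum likelihood classifier

Claude

*Autonomous unpublished manuscript*

**Contents**

1 Introduction
2 Maximum likelihood classifier
 2.1 $n=m$
 2.2 $n\ne m$
3 Thresholding
4 Summary

## 1 Introduction

A microarray study records thousands of expression levels on a few dozen patients. The accuracy of a classifier trained on such data depends on which patients happened to be sampled. It is therefore a random variable, and one would like to know its distribution.

Jensen (2006) studied this question for two normal groups with $p$ independent variables and training samples of sizes $n$ and $m$. His report labels no statement as a theorem. We take its main result to be his formulae (4) and (5), which rest on his Lemmas 1 and 2. They say that the probability of correct classification (POCC) is $\Phi(\eta)$, where for large $p$ the ratio $\eta$ is approximately $N(\nu,\omega^2)$, with explicit $\nu$ and $\omega$. The argument indicated there is a central limit theorem for the numerator of $\eta$ and a law of large numbers for the denominator.

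The report gives no conditions, and since $\nu$ may diverge the approximation needs a precise meaning. The two limit theorems yield
$$\eta=\nu+\omega Z_p+o_P(1+|\nu|),\qquad Z_p\Rightarrow N(0,1). \tag{1}$$
For bounded $\nu$ this says that $(\eta-\nu)/\omega\Rightarrow N(0,1)$. The remainder cannot be improved to $o_P(1)$ in general, as Section 2.2 shows. We prove (1) for fixed $n,m$ with $n+m>6$, which Jensen's constants require, provided no single variable carries a fixed share of the variance of the numerator.

The simplification is that the normal variable in (1) is usually present exactly, for every $p$. It is the error in the pooled mean, projected on the direction used by the classifier. Once it is split off, the rest of $\eta$ only has to be shown to concentrate. This proves (1) without a central limit theorem for all $n\ge m$, and for all $n,m$ when the signal is sparse, which is the setting of the report. The one exception is a dense signal that asymptotically cancels the bias caused by $n<m$. We cover that case by Lindeberg's theorem and claim no simplification there.

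The distribution theory of error rates of estimated discriminants goes back at least to John (1961). Bodnar et al. (2017) give stochastic representations for Fisher's rule. Passing to the pooled mean and the mean difference, and conditioning on one of them, are standard devices that are not new here. The closest related work I know is Watanabe et al. (2014). They use these two vectors for the Euclidean distance rule with growing sample sizes, and then apply a central limit theorem for quadratic forms and the delta method. Bickel and Levina (2004) and Fan and Fan (2008) study the error of the present rule, also with growing sample sizes. Huang et al. (2010) correct the bias of its scores.

## 2 Maximum likelihood classifier

The training data are independent variables $x_{ij}\sim N(\mu_j,\sigma_j^2)$, $i\le n$, from group 1 and $y_{ij}\sim N(\mu_j+\delta_j\sigma_j,\sigma_j^2)$, $i\le m$, from group 2, where $j\le p$. Let $s_j^2$ be the pooled variance estimate, with $f=n+m-2>4$ degrees of freedom. A new observation $z$ is assigned to group 1 when
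$$D(z)=a'\Big(z-\frac{\bar x+\bar y}{2}\Big)<0,\qquad a_j=\frac{\bar y_j-\bar x_j}{s_j^2}.$$
The rule is invariant under a change of location and scale in each variable, so we take $\mu_j=0$ and $\sigma_j=1$. If $z$ is from group 1, then given the training data $D(z)$ is normal with mean $\xi=-a'(\bar x+\bar y)/2$ and standard deviation $\tau=|a|$. Hence
$$\mathrm{POCC}=\Phi(\eta),\qquad \eta=-\xi/\tau .$$

Limits are taken as $p\to\infty$ with $n,m$ fixed, and the $\delta_j$ may depend on $p$. Positive constants $c,C$ do not depend on $p$ or $j$. Write $\delta_\bullet^k=\sum_j\delta_j^k$ and
$$h=\frac1n+\frac1m,\quad b=\frac1m-\frac1n,\quad \kappa=\frac1{\sqrt{n+m}},\quad \alpha=\frac f{f-2},\quad \beta=\frac{f^2}{(f-2)(f-4)}.$$
Here $\alpha$ and $\beta$ are the first two moments of $q_j=1/s_j^2\sim f/\chi^2(f)$. After collecting terms, the parameters in Jensen's formula (5) are $\nu=M/T$ and $\omega^2=W/T^2$, where
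$$M=\frac\alpha2(\delta_\bullet^2+bp),\qquad T^2=\beta(\delta_\bullet^2+hp),\qquad
W=\beta\sum_j\Big\{\frac1{2n^2}+\frac1{2m^2}+\frac{\delta_j^2}m+\frac{(\delta_j^2+b)^2}{2(f-2)}\Big\}.$$
The condition that no variable dominates is
$$\max_j\delta_j^4=o(p+\delta_\bullet^4). \tag{2}$$
It holds, for example, when the $\delta_j$ are bounded. Since $\delta_\bullet^4\le(\delta_\bullet^2)^2$, it implies
$$1+\max_j\delta_j^2=o(\sqrt p+\delta_\bullet^2). \tag{3}$$

Put $e=\bar y-\bar x-\delta\sim N(0,hI)$ and $S=\frac12a'\{\delta+(b/h)e\}$.

**Lemma 1.** *For every $p$ there is a standard normal variable $Z$, independent of $(S,\tau)$, such that*
$$\eta=\kappa Z+S/\tau . \tag{4}$$

*Proof.* The vector $g=\{n\bar x+m(\bar y-\delta)\}/(n+m)$ is $N(0,\kappa^2I)$ and is uncorrelated with $e$. Normal sample means are independent of the sample variances, so $g$ is independent of $(e,q)$. Given $(e,q)$ the unit vector $a/\tau$ is fixed, and therefore $Z=a'g/(\kappa\tau)$ is conditionally $N(0,1)$. The identity $\bar x+\bar y=2g+\delta+(b/h)e$ gives (4). □

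**Lemma 2.** *We have $ES=M$, $E\tau^2=T^2$ and*
$$V(S)=\beta\sum_j\Big\{\frac{b^2}2+\frac{n\delta_j^2}{m(n+m)}+\frac{(\delta_j^2+b)^2}{2(f-2)}\Big\}=(\omega^2-\kappa^2)T^2. \tag{5}$$
*Under (2), $\tau/T\to1$ in probability.*

*Proof.* From $a_j=q_j(\delta_j+e_j)$ we get $E\tau^2=T^2$. The $j$th term of $S$ is $S_j=q_jQ_j/2$, where $Q_j=(\delta_j+e_j)(\delta_j+be_j/h)$ is independent of $q_j$ and has
$$EQ_j=\delta_j^2+b,\qquad V(Q_j)=2b^2+\frac{4n\delta_j^2}{m(n+m)}.$$
Thus $ES=M$. The formula $V(q_jQ_j)=\beta V(Q_j)+(\beta-\alpha^2)(EQ_j)^2$, with $\beta-\alpha^2=2\beta/(f-2)$, gives the sum in (5). That sum equals $W-\kappa^2T^2$ term by term.

The variables $K_j=q_j(1+e_j^2)$ are independent with a common square integrable law, and $a_j^2\le(1+\delta_j^2)K_j^2$. The numbers $\lambda_j=(1+\delta_j^2)/T^2$ have bounded sum, and their maximum tends to zero by (3). Splitting $a_j^2$ according to whether $K_j\le L$ gives
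$$E|\tau^2/T^2-1|\le L^2\Big(\sum_j\lambda_j^2\Big)^{1/2}+2E(K_1^2;K_1>L)\sum_j\lambda_j .$$
Let $p\to\infty$ and then $L\to\infty$. □

**Theorem 3.** *Let $n,m$ be fixed with $f>4$, and assume (2). Then $\mathrm{POCC}=\Phi(\eta)$, where $\eta$ satisfies (1). Suppose in addition that, for some $\varepsilon>0$ and all large $p$,*
$$|\delta_\bullet^2+bp|\ge\varepsilon|b|p. \tag{6}$$
*Then $Z_p$ can be taken to be the exactly normal variable $Z$ of Lemma 1.*

Condition (6) is automatic if $n\ge m$ or if $\delta_\bullet^2=o(p)$. It fails only when $n<m$ and $1/n-1/m$ is a limit point of $\delta_\bullet^2/p$.

*Proof.* Under (6) we have $\delta_\bullet^2+|b|p\le C|M|$. Also $\sqrt p\le CT$. Thus (5) and (3) give
$$V(S)\le C(\delta_\bullet^2+|b|p)(1+\max_j\delta_j^2)=o\{(T+|M|)^2\}.$$
By Chebyshev's inequality $S/T=\nu+o_P(1+|\nu|)$, and by Lemma 2 the same holds for $S/\tau$. Moreover $0\le\omega-\kappa\le\sqrt{V(S)}/T=o(1+|\nu|)$. Inserting these in (4) proves (1) with $Z_p=Z$.

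In general, this argument covers the values of $p$ that satisfy (6) with $\varepsilon=\frac12$. If any others remain, then $b\ne0$, so $V(S)\ge c\sum_j(1+\delta_j^2)^2$. By (2), $r_p=\max_j(1+\delta_j^2)/\sqrt{V(S)}\to0$. Since $|S_j-ES_j|\le C(1+\delta_j^2)(1+K_j)$, the Lindeberg sum for $S$ at level $t>0$ is at most
$$C\,E\{(1+K_1)^2;\ Cr_p(1+K_1)>t\}\to0 .$$
Hence $Y=(T/\tau)(S-M)/\sqrt{V(S)}\Rightarrow N(0,1)$, and $Y$ is independent of $Z$. By (4) and (5),
$$\eta=\nu T/\tau+\omega Z_p,\qquad Z_p=\frac{\kappa Z+\sqrt{\omega^2-\kappa^2}\,Y}{\omega}\Rightarrow N(0,1),$$
which gives (1). □

Some central limit theorem is unavoidable in the last paragraph. If $n<m$ and all $\delta_j^2=-b$, then $\nu=0$. By (4), the theorem is then equivalent to the asymptotic normality of $S/\sqrt p$, a normalized sum of independent, identically distributed, non-normal terms.

Condition (2) cannot be omitted. Take $n=m$, $\delta_1^2=\sqrt p$ and all other $\delta_j=0$. Then $\nu$ and $\omega$ converge, while $\eta\Rightarrow\kappa Z+q_1/(2\sqrt{\beta h})$. This limit is not normal, because $q_1$ has only finitely many moments.

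### 2.1 $n=m$

Here $b=0$ and $S=a'\delta/2$. An observation from group 2 is correctly classified with probability $\Phi(\tilde\eta)$, where $\tilde\eta=a'\delta/\tau-\eta$. Lemma 1 therefore gives
$$\eta=S/\tau+\kappa Z,\qquad \tilde\eta=S/\tau-\kappa Z. \tag{7}$$
For every $p$ and $\delta$, the difference $\eta-\tilde\eta$ is exactly $N(0,2/n)$ and is independent of $\eta+\tilde\eta$. This explains the negative correlation in Jensen's Figure 2. Multiplying (7) by $\tau$ also gives his Lemma 3: the two numerators have mean $M$, variance $W$ and covariance $V(S)-\kappa^2T^2$.

For sparse signals the same identity determines when the remainder in (1) can be reduced to $o_P(1)$.

**Proposition 4.** *Let $n=m$, $f>4$ and $\delta_\bullet^4=o(p)$. Then $(\eta-\nu)/\omega\Rightarrow N(0,1)$ if and only if $\nu(T/\tau-1)\to0$ in probability. In that case the convergence holds in total variation. The condition is satisfied if $\nu$ is bounded or if $f>8$.*

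*Proof.* Condition (2) holds, and $\delta_\bullet^2\le(p\delta_\bullet^4)^{1/2}=o(p)$. By (5), $V(S)/T^2\to0$ and $\omega\to\kappa$. Thus $\eta-\nu=\kappa Z+R$, where
$$R=S/\tau-\nu=\nu(T/\tau-1)+o_P(1)$$
is independent of $Z$. The characteristic function of $\eta-\nu$ is $\exp(-\kappa^2t^2/2)E\exp(itR)$, which proves the equivalence. The total variation distance between the laws of $\kappa Z+R$ and $\kappa Z$ is at most $E\min(1,|R|/\kappa)$.

For bounded $\nu$ the condition follows from Lemma 2. If $f>8$, then $EK_1^4<\infty$ and $V(\tau^2)=O(p)$. Hence $T/\tau-1=O_P(p^{-1/2})$, while $\nu=o(\sqrt p)$. □

### 2.2 $n\ne m$

Under (2) and (6) we now have $|\nu|\ge c\sqrt p$, and (1) amounts to $\eta/\nu\to1$ in probability. If $\delta_\bullet^2=o(p)$, the POCC thus tends to zero for $m>n$ and to one for $m<n$. The rule favours the larger training group. (The inequality is reversed in the opening paragraph of Jensen's Section 2.2.)

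Because $\nu$ is large, the small relative fluctuations of $\tau$ affect $\eta-\nu$. The ordinary delta method gives the resulting variance. This calculation is not used in Theorem 3.

**Proposition 5.** *Let $n,m$ be fixed with $f>8$, and let the $\delta_j$ be uniformly bounded. Put $X=S-M\tau^2/(2T^2)$ and $\omega_*^2=\kappa^2+V(X)/T^2$. Then $(\eta-\nu)/\omega_*\Rightarrow N(0,1)$.*

*Proof.* Here $T^2$ is of exact order $p$, while $M$, $V(S)$ and $V(\tau^2)$ are $O(p)$. Taylor expansion gives
$$S/\tau-\nu=(X-EX)/T+O_P(p^{-1/2}).$$
The terms of $X$ are independent and are bounded in absolute value by the identically distributed, square integrable variables $C(K_j+K_j^2)$. Along any subsequence where $V(X)/T^2\to v$, Lindeberg's theorem, or Chebyshev's inequality if $v=0$, gives the limit $N(0,v)$. Now add the independent term $\kappa Z$. □

Take $\delta=0$, and let $G$ be standard normal and independent of $q_1$. Then $\nu^2/p=b^2(f-4)/\{4h(f-2)\}$ and
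$$\omega^2=\kappa^2+\frac{\nu^2}pV\Big(\frac{G^2q_1}\alpha\Big),\qquad
\omega_*^2=\kappa^2+\frac{\nu^2}pV\Big(\frac{G^2q_1}\alpha-\frac{G^2q_1^2}{2\beta}\Big).$$
Using $EG^4=3$ and $Eq_1^k=f^k/\{(f-2)(f-4)\cdots(f-2k)\}$ for $k\le4$, we obtain
$$\omega^2-\omega_*^2=\frac{3b^2(f-4)(f^2-10f+4)}{8h(f-2)(f-6)(f-8)}.$$
This is nonzero for every integer $f>8$ when $n\ne m$. For $n=10$ and $m=30$ we have $\omega^2\approx0.042$ and $\omega_*^2\approx0.029$. So Jensen's formula (5) would be false if it were read as asserting $(\eta-\nu)/\omega\Rightarrow N(0,1)$ without restriction.

## 3 Thresholding

For $n=m$, Jensen (2006, Section 3) gives a second normal approximation, for a rule that weights each variable by a function of its $t$ statistic. The argument above proves this one too, again without a central limit theorem.

Let $w:\mathbb R\to[0,1]$ be fixed, even, nondecreasing on $[0,\infty)$ and not identically zero. Hard and soft thresholding are both included. Redefine
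$$a_j=q_j(\delta_j+e_j)\,w\big((\delta_j+e_j)\sqrt{q_j/h}\big),\qquad m_k(\delta_j)=Ea_j^k ,$$
and keep $S=a'\delta/2$ and $\tau=|a|$. The moments become
$$M=\tfrac12\sum_j\delta_jm_1(\delta_j),\qquad T^2=\sum_jm_2(\delta_j),\qquad
V(S)=\tfrac14\sum_j\delta_j^2\{m_2(\delta_j)-m_1(\delta_j)^2\}.$$
Jensen's parameters are again $\nu=M/T$ and $\omega^2=\kappa^2+V(S)/T^2$.

Since $a$ is still a function of $(e,q)$, the proof of (7) applies on $\{\tau>0\}$. On $\{\tau=0\}$ define $Z$ with a fixed unit vector in place of $a/\tau$, and define $\eta,\tilde\eta$ arbitrarily.

**Proposition 6.** *Let $n=m$ and $f>4$, let $w$ be as above, and assume (2). Then $P(\tau=0)\to0$ and*
$$\eta=\nu+\omega Z+o_P(1+|\nu|),\qquad \tilde\eta=\nu-\omega Z+o_P(1+|\nu|).$$

*Proof.* The bound $a_j^2\le(1+\delta_j^2)K_j^2$ still holds, so $V(S)\le C\delta_\bullet^2(1+\max_j\delta_j^2)$. The proof that $\tau/T\to1$ and the first paragraph of the proof of Theorem 3 therefore apply once we know that
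$$T^2\ge c(p+\delta_\bullet^2),\qquad M\ge c\,\delta_\bullet^2 .$$

Consider one variable and drop its index. By symmetry take $\delta\ge0$. On $\{e>0\}$ we have $a\ge(\delta+e)\,q\,w(e\sqrt{q/h})$, so $m_2(\delta)\ge c(1+\delta^2)$.

Next put $k(u)=E\{q\,w(u\sqrt{q/h})\}$, which is even, and is positive and nondecreasing for $u>0$. The function $\psi(u)=uk(u)$ is odd and nondecreasing. Hence
$$m_1(\delta)=E\{\psi(e+\delta)-\psi(e)\}\ge\delta\,E\{k(e);e>0\}\ge c\delta .$$
Summing over the variables gives both bounds, and (7) completes the proof. □

## 4 Summary

On the probit scale, the accuracy of the maximum likelihood classifier is the sum of an exact $N(0,1/(n+m))$ variable and an independent remainder. For fixed sample sizes with $n+m>6$ and no dominating variable, Jensen's approximation in the form (1) follows by showing that the remainder concentrates. A central limit theorem is needed for (1) only when $n<m$ and a dense signal cancels the bias. The same proof covers fixed thresholds when $n=m$. The leave-one-out statistic, the shrunken centroid identity and the Bayes calculations in the report are separate results and are not treated here.
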